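# SHARP CONVERGENCE CONDITIONS FOR A REGULARIZED SPLIT FIXED POINT SCHEME WITH ASYMPTOTICALLY DEMICONTRACTIVE AND DEMIMETRIC MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularized scheme of Mewomo and Taiwo for an asymptotically demicontractive mapping $U$ on a Hilbert space and a demimetric mapping on a Banach space, under the usual demiclosedness assumptions. For uniformly Lipschitzian $U$, we replace their two hypotheses on the asymptotic constants $\kappa_n$ by one condition weaker than each. For nonincreasing $\{\kappa_n\}$, this condition is also necessary for convergence on all problems. A variant of the scheme needs no continuity of $U$. For uniformly Lipschitzian $U$, bounded iterates and regularly behaved parameters, a Hölder error bound relaxes the condition by a sharp power, and a linear error bound removes it. Finally, suppose that $\{\kappa_n\}$ is only known to lie in a Borel family of nonincreasing sequences. If any randomized method based on evaluations of $U$ converges weakly in probability on the resulting class, then the scheme, with suitable parameters, converges strongly on that class.

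**Keywords.** split common fixed point problem, asymptotically demicontractive mapping, error bound, randomized method.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65J15, 65J20.

## 1. Introduction

Write $Fix(U)$ for the set of fixed points of a mapping $U$. Given real Banach spaces $E_1,E_2$, a bounded linear operator $A:E_1\to E_2$, and self-mappings $U$ of $E_1$ and $T$ of $E_2$, the *split common fixed point problem* (SCFP) asks for a point of
$$\Gamma=\{x\in Fix(U):Ax\in Fix(T)\}.\tag{1.1}$$
Censor and Segal [2] posed it as an extension of the split feasibility problem of Censor and Elfving [1].

In Hilbert spaces, Moudafi [3] obtained weak convergence for quasi-nonexpansive mappings, and Taiwo *et al.* [4] obtained strong convergence for demicontractive mappings without using $\|A\|$. Asymptotically nonexpansive mappings were treated by Tang *et al.* [5] and Wang *et al.* [6].

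Mewomo and Taiwo [7] allowed $U$ to be asymptotically demicontractive with sequence $\{\kappa_n\}$ and $T$ to be demimetric. With a $\nu$-contraction $f$, their scheme is
$$x_{n+1}=\big((1-\tau)I+\tau U^n\big)\big(\alpha_nf(x_n)+(1-\alpha_n)(x_n-\gamma_nJ_1^{-1}A^*J_2(I-T)Ax_n)\big).\tag{1.2}$$
Their strong convergence theorem [7, Theorem 3.1] requires both
$$\sum_{n=1}^\infty(\kappa_n^2-1)<\infty\qquad\text{and}\qquad\kappa_n^2-1=o(\alpha_n).\tag{1.3}$$
Its proof also uses that $U$ is uniformly Lipschitzian, and Example 2.1 shows that this cannot simply be omitted. The space $E_1$ is assumed to have smoothness constant at most $1/\sqrt2$. This forces $E_1$ to be a Hilbert space (Lemma 2.1), as Chidume [8] observed for $\ell_p$. Taking $E_1$ to be a Hilbert space therefore loses none of the cases covered by [7].

For asymptotically nonexpansive mappings and other iterations, there are known sufficient conditions that let $\kappa_n-1$ be comparable to $\alpha_n$; see Shioji and Takahashi [9] and Pan and Wang [10]. Our aim is to determine what (1.2) actually requires. Under the standing assumptions of Section 3, we prove the following.

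1. Hypotheses (1.3) can be replaced by the existence of $q\in(0,1)$ and $M\ge0$ such that
$$\tau\sum_{j=m}^n(\kappa_j-1)\le q(1-\nu)\sum_{j=m}^n\alpha_j+M\qquad(1\le m\le n).\tag{1.4}$$
Smoothness of $E_2$ is not needed. With one more evaluation of $U$ per step, continuity of $U$ is not needed either (Theorem 3.1).

2. Suppose that $U$ is uniformly Lipschitzian, the iterates are bounded, and an error bound with exponent $\theta\in(0,1]$ holds. For parameters such as $\alpha_n=1/(n+1)$, it suffices that $\kappa_n-1=o(\alpha_n^{(2-2\theta)/(2-\theta)})$ (Theorem 3.2). This is no restriction when $\theta=1$. When $\theta<1$, $o$ cannot be replaced by $O$ (Example 3.1).

3. For nonincreasing $\{\kappa_n\}$, condition (1.4) is necessary for convergence on all problems (Theorem 3.3).

4. On a class of problems defined by a Borel family of nonincreasing sequences, the scheme succeeds for a suitable $\{\alpha_n\}$ whenever any randomized evaluation method succeeds (Theorem 3.4).

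The last result is in the spirit of Bakushinskii's theorem on regularization without a noise level [12]. Its proof borrows the hidden chain of coordinates from Nemirovsky and Yudin [13], thresholding against randomized queries from Woodworth and Srebro [14], and a kernel argument of the kind used by Kechris [15].

Section 2 contains definitions and auxiliary facts. Section 3 contains the convergence theorems, their consequences and the sharpness results. Section 4 concludes the paper.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $E$ is a real Banach space, and $J:E\to E^*$ is a fixed selection of the normalized duality mapping. Thus $\langle z,Jz\rangle=\|z\|^2=\|Jz\|^2$. We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto a closed convex set $C\subset H$, and $s^+=\max\{s,0\}$.

Let $\{\kappa_n\}\subset[1,\infty)$ with $\kappa_n\to1$. A mapping $U:H\to H$ is called:

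(i) *uniformly Lipschitzian* if all $U^n$ have a common Lipschitz constant $L$;

(ii) *asymptotically nonexpansive* with sequence $\{\kappa_n\}$ if each $U^n$ is $\kappa_n$-Lipschitzian;

(iii) *$\kappa$-asymptotically demicontractive* with sequence $\{\kappa_n\}$, where $0\le\kappa<1$, if $Fix(U)\ne\emptyset$ and
$$2\langle x-U^nx,x-p\rangle\ge(1-\kappa)\|x-U^nx\|^2-(\kappa_n^2-1)\|x-p\|^2\tag{2.1}$$
for all $x\in H$, $p\in Fix(U)$ and $n\ge1$.

Inequality (2.1) holds for every $\kappa\in[0,1)$ if $\|U^nx-p\|\le\kappa_n\|x-p\|$.

A mapping $T:E\to E$ is *$\beta$-demimetric*, where $\beta<1$, if $Fix(T)\neq\emptyset$ and
$$2\langle z-p,J(z-Tz)\rangle\ge(1-\beta)\|z-Tz\|^2\qquad(z\in E,\ p\in Fix(T)).\tag{2.2}$$
We call $I-T$ *demiclosed at $0$* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z=Tz$.

**Example 2.1.** Scheme (1.2) can fail for a continuous $U$ with $\kappa_n\equiv1$. Regard $\mathbb C$ as a real Hilbert space and put $w_n=\frac{n-1}{n+1}$. Choose a continuous $\vartheta:[0,\infty)\to[2\pi/3,\pi]$ with $\vartheta(w_n)=2\pi\lfloor n/2\rfloor/n$ for $n\ge2$. This is possible because these values tend to $\pi$.

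Let $Uz=e^{i\vartheta(|z|)}z$. Then $Fix(U)=\{0\}$, $|U^nz|=|z|$, $I-U$ is demiclosed at $0$, and $U^nw_n=w_n$ for all $n$. Take $A=T=I$, $f\equiv1$, $\alpha_n=1/(n+1)$ and $x_1=-1$. By induction $x_{n+1}=w_n$, so $x_n\to1\notin\Gamma$.

**Lemma 2.1.** *Suppose that a smooth Banach space satisfies $\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2t^2\|y\|^2$ for all $x,y$, with $0<t\le1/\sqrt2$. Then it is a Hilbert space.*

*Proof.* Adding the inequalities for $y$ and $-y$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this to the pair $x+y,x-y$ gives the reverse inequality. Hence the parallelogram law holds. $\square$

**Lemma 2.2.** *Let $U$ satisfy (2.1), with $I-U$ demiclosed at $0$, and let $T$ satisfy (2.2). Then $Fix(U)$ and $Fix(T)$ are closed and convex.*

*Proof.* Inequality (2.2) extends to every $p$ in the closed convex hull of $Fix(T)$. Taking $z=p$ then gives $Tp=p$.

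The set $Fix(U)$ is closed by demiclosedness. Let $z=tp+(1-t)p'$, where $p,p'\in Fix(U)$ and $0\le t\le1$. The corresponding convex combination of (2.1) gives
$$(1-\kappa)\|z-U^nz\|^2\le(\kappa_n^2-1)t(1-t)\|p-p'\|^2\to0.$$
Thus $U^nz\to z$ and $(I-U)U^nz\to0$. Demiclosedness gives $Uz=z$. $\square$

For nonnegative null sequences, write $b_n\prec a_n$ if there are $q\in(0,1)$ and $M\ge0$ such that $\sum_{j=m}^nb_j\le q\sum_{j=m}^na_j+M$ whenever $m\le n$. This relation is unaffected by changing finitely many terms or by replacing $b_n$ with $(1-\lambda)b_n+\lambda b_{n+1}$, $0\le\lambda\le1$, since the sums change by a bounded amount. It is also unaffected by adding a term $o(a_n+b_n)$ to $b_n$, since $q$ may be increased slightly.

**Lemma 2.3.** *Let $b_n\prec a_n$, with constants $q,M$, and let $\sum a_n=\infty$. If $\eta\ge0$ and a real sequence satisfies $s_{n+1}\le(1+b_n-a_n)s_n+\eta a_n$ for all large $n$, then*
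$$\limsup_{n\to\infty}s_n\le\frac{e^{M+1}}{1-q}\,\eta.$$

*Proof.* Choose $N$ so that the recursion holds and $a_n\le1$ for $n\ge N$. Put $S_{k,n}=\sum_{j=k}^na_j$. For $k\ge N$ we have $0\le\prod_{j=k}^n(1+b_j-a_j)\le e^{M-(1-q)S_{k,n}}$. Therefore
$$s_{n+1}\le e^{M-(1-q)S_{N,n}}|s_N|+\eta e^M\sum_{k=N}^na_ke^{-(1-q)S_{k+1,n}}.$$
The first term tends to $0$. The last sum is at most $e\int_0^\infty e^{-(1-q)t}\,dt$. $\square$

## 3. Main Results

Fix $\kappa,\nu,\lambda\in[0,1)$ and $\beta<1$. An *admissible problem with sequence $\{\kappa_n\}$* consists of:

- a bounded linear operator $A:H\to E$, with adjoint $A^*:E^*\to H$;
- a $\nu$-Lipschitzian mapping $f:H\to H$;
- a $\kappa$-asymptotically demicontractive mapping $U:H\to H$ with sequence $\{\kappa_n\}$;
- a $\beta$-demimetric mapping $T:E\to E$.

We require that $I-U$ and $I-T$ be demiclosed at $0$ and that $\Gamma\ne\emptyset$. If $\lambda=0$, we also require that $U$ be uniformly Lipschitzian.

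By Lemma 2.2, $P_\Gamma f$ is a well-defined contraction. Its fixed point $x^*$ is the unique point of $\Gamma$ satisfying
$$\langle f(x^*)-x^*,x-x^*\rangle\le0\qquad(x\in\Gamma).\tag{3.1}$$

Given $x_1\in H$ and $\{\alpha_n\}\subset(0,1)$, define
$$\begin{cases}y_n=x_n-\gamma_nA^*J(I-T)Ax_n,\\ w_n=\alpha_nf(x_n)+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\tau)w_n+\tau\big((1-\lambda)U^nw_n+\lambda U^{n+1}w_n\big).\end{cases}\tag{3.2}$$
For $\lambda=0$ this is exactly (1.2). We use the following conditions:

(a) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(b) $0<\tau<1-\kappa$;

(c) inequality (1.4) holds for some $q\in(0,1)$ and $M\ge0$;

(d) for a fixed $\mu\in(2\beta-1,1)$,
$$\gamma_n=\frac{(1-\mu)\|(I-T)Ax_n\|^2}{2\|A^*J(I-T)Ax_n\|^2}\quad\text{if }Ax_n\ne TAx_n,\qquad\gamma_n=0\quad\text{otherwise}.$$

The denominator in (d) is nonzero by (2.2), because $\Gamma\neq\emptyset$. Conditions (b) and (d) are always in force, while (a) and (c) are assumed only where stated. Put
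$$a_n=(1-\nu)\alpha_n,\qquad\varepsilon_n=\tau\big[(1-\lambda)(\kappa_n^2-1)+\lambda(\kappa_{n+1}^2-1)\big],\qquad b_n=\varepsilon_n+\varepsilon_n^2,$$
and define $r_n\ge0$ by
$$r_n^2=\|x_n-y_n\|^2+(1-\lambda)\|w_n-U^nw_n\|^2+\lambda\|w_n-U^{n+1}w_n\|^2.$$
Under (a) and (c), we have $\varepsilon_n/2\prec a_n$ and $b_n\prec2a_n$. In estimates, $C$ denotes a constant independent of $n$ that may change from line to line.

**Lemma 3.1.** *Under (a) and (c), the sequence $\{x_n\}$ is bounded.*

*Proof.* Let $p\in\Gamma$ and $\Lambda=(1-\beta)/(1-\mu)>1/2$. By (2.2) and (d),
$$\langle x_n-y_n,x_n-p\rangle\ge\gamma_n\tfrac{1-\beta}2\|(I-T)Ax_n\|^2=\Lambda\|x_n-y_n\|^2.$$
Consequently,
$$\|y_n-p\|^2\le\|x_n-p\|^2-(2\Lambda-1)\|x_n-y_n\|^2,\tag{3.3}$$
$$\|w_n-p\|\le(1-a_n)\|x_n-p\|+\alpha_n\|f(p)-p\|.\tag{3.4}$$
For $w\in H$ and $k\ge1$, expanding the square and using (2.1) gives
$$\|(1-\tau)w+\tau U^kw-p\|^2\le\big(1+\tau(\kappa_k^2-1)\big)\|w-p\|^2-\tau(1-\kappa-\tau)\|w-U^kw\|^2.$$
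By convexity of $\|\cdot\|^2$,
$$\|x_{n+1}-p\|^2\le(1+\varepsilon_n)\|w_n-p\|^2-\tau(1-\kappa-\tau)\big(r_n^2-\|x_n-y_n\|^2\big).\tag{3.5}$$
Neither (a) nor (c) was used in (3.3)–(3.5). These estimates give
$$\|x_{n+1}-p\|\le(1+\varepsilon_n/2-a_n)\|x_n-p\|+Ca_n,$$
and Lemma 2.3 applies. $\square$

**Lemma 3.2.** *Assume (a) and suppose that $\{x_n\}$ is bounded. There is $c>0$ such that, uniformly for $p$ in a bounded subset of $\Gamma$,*
$$\|x_{n+1}-p\|^2\le(1+b_n)\|x_n-p\|^2+2\alpha_n\langle f(x_n)-x_n,x_n-p\rangle-cr_n^2+C\alpha_n^2.\tag{3.6}$$
*Moreover, with $z_n=U^nw_n$ and $\Delta_n=r_n^2+r_{n+1}^2+\alpha_n^2+\alpha_{n+1}^2$,*
$$\|x_n-z_n\|+\|z_n-Uz_n\|+\|(I-T)Ax_n\|\le C\sqrt{\Delta_n}.\tag{3.7}$$

*Proof.* By (3.3), $\{y_n\}$ is bounded. Expanding $w_n=y_n+\alpha_n(f(x_n)-y_n)$ gives
$$\|w_n-p\|^2\le\|y_n-p\|^2+2\alpha_n\langle f(x_n)-x_n,x_n-p\rangle+C\alpha_nr_n+C\alpha_n^2.$$
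By (3.4) and Young's inequality, $\varepsilon_n\|w_n-p\|^2\le b_n\|x_n-p\|^2+C\alpha_n^2$. Insert these bounds and (3.3) into (3.5). Take $2c=\min\{2\Lambda-1,\tau(1-\kappa-\tau)\}$ and bound the term $C\alpha_nr_n$ by $cr_n^2+C\alpha_n^2$. This proves (3.6).

Condition (d) gives $(1-\mu)\|(I-T)Ax_n\|\le2\|A\|\|x_n-y_n\|$. Also,
$$\|w_n-x_n\|\le r_n+C\alpha_n,\qquad\|x_{n+1}-w_n\|\le r_n,\qquad\|w_n-z_n\|\le r_n/\sqrt{1-\lambda}.$$
It remains to estimate $\|w_n-Uz_n\|$. If $\lambda>0$, it is at most $r_n/\sqrt\lambda$. If $\lambda=0$, we compare consecutive powers, as in Schu [17]:
$$\|w_n-U^{n+1}w_n\|\le(1+L)\|w_n-w_{n+1}\|+\|w_{n+1}-z_{n+1}\|\le C\sqrt{\Delta_n}.\qquad\square$$

**Theorem 3.1.** *Under (a) and (c), for every admissible problem and every $x_1\in H$, the sequence (3.2) converges strongly to the solution $x^*$ of (3.1).*

*Proof.* Lemmas 3.1 and 3.2 apply. Put $s_n=\|x_n-x^*\|^2$ and $\upsilon_n=\langle f(x^*)-x^*,x_n-x^*\rangle$. Since
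$$\langle f(x_n)-x_n,x_n-x^*\rangle\le-(1-\nu)s_n+\upsilon_n,\tag{3.8}$$
inequality (3.6) gives
$$s_{n+1}\le(1+b_n-2a_n)s_n+2\alpha_n\upsilon_n-cr_n^2+C\alpha_n^2.\tag{3.9}$$

Fix $\eta>0$. We claim that there is $K$ such that $\upsilon_n\le\eta+K\Delta_n$ for all $n$. Otherwise there are indices $n_k$ with $\upsilon_{n_k}>\eta+k\Delta_{n_k}$. As $\{\upsilon_n\}$ is bounded, $\Delta_{n_k}\to0$. Passing to a subsequence, let $x_{n_k}\rightharpoonup\bar x$. By (3.7),
$$z_{n_k}\rightharpoonup\bar x,\qquad(I-U)z_{n_k}\to0,\qquad(I-T)Ax_{n_k}\to0.$$
Demiclosedness gives $\bar x\in\Gamma$. Then $\lim\upsilon_{n_k}\le0$ by (3.1), a contradiction.

For large $n$, the claim and (3.9) give
$$s_{n+1}\le(1+b_n-2a_n)s_n+3\eta\alpha_n-\tfrac{3c}4r_n^2+\tfrac c4r_{n+1}^2.$$
Put $\sigma_n=s_n-\frac c4r_n^2$. Since $1+b_n-2a_n\to1$, we obtain
$$\sigma_{n+1}\le(1+b_n-2a_n)\sigma_n+3\eta\alpha_n$$
for large $n$. Apply Lemma 2.3 and let $\eta\downarrow0$ to get $\limsup\sigma_n\le0$.

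Finally, (3.9) implies $cr_n^2\le2s_n+o(1)$. Hence $s_n\le2\sigma_n+o(1)$, and $s_n\to0$. $\square$

**Remark 3.1.** When $\lambda=0$, estimate (3.7) needs the residuals at two consecutive indices. The subsequence argument in Case 2 of the proof in [7] directly controls only one. The corrected quantity $\sigma_n$ controls both.

The next theorem trades the rate of $\{\kappa_n\}$ against an error bound of the type studied in [16].

**Theorem 3.2.** *Consider an admissible problem with $U$ uniformly Lipschitzian. Let $0<\theta\le1$, and suppose that on each bounded subset of $H$ there is a constant $K$ such that*
$$\operatorname{dist}(x,\Gamma)\le K\big(\|x-Ux\|+\|Ax-TAx\|\big)^\theta.\tag{3.10}$$
*Put $\rho=(2-2\theta)/(2-\theta)$. Assume (a) and*
$$\kappa_n-1=o(\alpha_n^\rho),\qquad\alpha_n/\alpha_{n+1}-1=o(\alpha_n^\rho).\tag{3.11}$$
*If $\{x_n\}$ is bounded, in particular if $U$ has bounded range, then $x_n\to x^*$.*

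The second condition in (3.11) holds for $\alpha_n=(n+1)^{-a}$, $0<a\le1$. For $\theta=1$, the first is automatic.

*Proof.* If $U$ has bounded range, then (3.4) gives $\|x_{n+1}-x^*\|\le(1-\tau)\|x_n-x^*\|+C$, so $\{x_n\}$ is bounded.

Keep the notation $s_n,\upsilon_n$, and put $d_n=\operatorname{dist}(x_n,\Gamma)$. All estimates below are for large $n$. Since $\|x_n-Ux_n\|\le(1+L)\|x_n-z_n\|+\|z_n-Uz_n\|$ and $\alpha_{n+1}/\alpha_n\to1$, estimates (3.7) and (3.10) give
$$d_n^{2/\theta}\le C(r_n^2+r_{n+1}^2+\alpha_n^2).\tag{3.12}$$
Taking $p=P_\Gamma x_n$ in (3.6) gives
$$d_{n+1}^2+cr_n^2\le2d_n^2+C\alpha_n^2.\tag{3.13}$$

Fix $\eta>0$. The constants $C$ below do not depend on $\eta$. Put $\ell_n=\alpha_n^{1-\rho}$ and $t_n=\ell_n/\eta$, so that eventually $t_n\le1/2$. We apply (3.6) at the moving point
$$p_n=t_nx^*+(1-t_n)P_\Gamma x_n\in\Gamma.$$
We have $\|x_n-p_n\|^2\le Ct_n^2+2d_n^2$. By (3.1), $\upsilon_n\le Cd_n$, so (3.8) yields
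$$\langle f(x_n)-x_n,x_n-p_n\rangle\le-(1-\nu)t_ns_n+Cd_n.$$
The expression $t_n\|x-x^*\|^2+(1-t_n)\|x-P_\Gamma x_n\|^2-\|x-p_n\|^2$ does not depend on $x$. As $b_n=o(\alpha_n^\rho)$, it follows from (3.6) that
$$\begin{aligned}t_ns_{n+1}+(1-t_n)d_{n+1}^2\le{}&(1-2a_n)t_ns_n+(1-t_n)d_n^2-cr_n^2\\&+o(\alpha_n^\rho)(t_n^2+d_n^2)+C\alpha_nd_n+C\alpha_n^2.\end{aligned}\tag{3.14}$$

Define
$$\sigma_n=s_n+t_n^{-1}\big((1-t_n)d_n^2-\tfrac c4r_n^2\big).$$
We have $t_n/t_{n+1}=1+o(\alpha_n^\rho)$ and $a_nd_n^2\le C\alpha_nd_n$. Thus (3.13) and (3.14) give
$$t_n\big(\sigma_{n+1}-(1-2a_n)\sigma_n\big)\le o(\alpha_n^\rho)(t_n^2+d_n^2)+C\alpha_nd_n+C\alpha_n^2-\tfrac c8(r_n^2+r_{n+1}^2).$$
Write $d_n=\ell_nu_n$. The choice of $\rho$ gives $\ell_n^{2/\theta}=\alpha_n^\rho\ell_n^2=\alpha_n\ell_n\ge\alpha_n^2$. By (3.12), for some $c'>0$ the right side is at most
$$o(\alpha_n)t_n+\alpha_n\ell_n\big(C+Cu_n+o(1)u_n^2-c'u_n^{2/\theta}\big)\le o(\alpha_n)t_n+C\alpha_n\ell_n.$$
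The last inequality uses $2/\theta\ge2$. Therefore
$$\sigma_{n+1}\le(1-2a_n)\sigma_n+(C\eta+o(1))\alpha_n,$$
and Lemma 2.3 gives $\limsup\sigma_n\le C\eta$.

By (3.13), $s_n\le\sigma_n+C\alpha_n^2/t_n=\sigma_n+o(1)$. Since $\eta$ is arbitrary, $s_n\to0$. $\square$

We record three consequences. By Lemma 2.1, the first contains [7, Theorem 3.1], read with the Lipschitz assumption used in its proof.

**Corollary 3.1.** *Assume (a). For every admissible problem, (3.2) converges strongly to $x^*$ if either*
$$\sum_{n=1}^\infty(\kappa_n-1)<\infty\qquad\text{or}\qquad\limsup_{n\to\infty}\frac{\tau(\kappa_n-1)}{\alpha_n}<1-\nu.$$

*Proof.* Each alternative implies (c). $\square$

**Corollary 3.2.** *Let $\lambda=1/2$ and $\alpha_n=\min\{1/2,\sqrt{\kappa_n-1}+1/n\}$. Then (3.2) converges strongly to $x^*$ for every admissible problem with sequence $\{\kappa_n\}$, however slowly $\kappa_n\to1$ and whether or not $U$ is continuous.*

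*Proof.* Condition (a) holds and $\kappa_n-1=o(\alpha_n)$. $\square$

**Corollary 3.3** (Split feasibility). *Let $U_0$ be an asymptotically nonexpansive self-mapping of a bounded closed convex set $D\subset H$. Let $Q$ be a closed convex subset of a Hilbert space $E$, and suppose that $Fix(U_0)\cap A^{-1}(Q)\ne\emptyset$. Put $U=U_0P_D$, $T=P_Q$ and $\kappa=\beta=0$. If (3.10) holds with $\theta=1$, then (3.2) with $\alpha_n=1/(n+1)$ converges strongly to $x^*$.*

*Proof.* Since $U^n=U_0^nP_D$, the mapping $U$ is asymptotically nonexpansive and has bounded range. For every asymptotically nonexpansive self-mapping $S$ of a Hilbert space, $I-S$ is demiclosed at $0$ [20, Lemma 1.6]. This applies to $U$ and $T$, so Theorem 3.2 gives the result. $\square$

**Sharpness of the conditions.** Let $G=\mathbb R\oplus\ell_2$ be the Hilbert sum, where $\ell_2$ has the orthonormal basis $e_0,e_1,\dots$. Put $F=(-\infty,0]\times\{0\}$. The next two lemmas supply the mappings $U$ and $T$ for the counterexamples.

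**Lemma 3.3.** *Let $\{\delta_n\}\subset(0,1]$ be nonincreasing. Let $\phi:\mathbb R\to\mathbb R$ be nonexpansive, with $\phi(s)=s$ for $s\le0$ and $0\le\phi(s)<s$ for $s>0$. There is $U:G\to G$, uniformly Lipschitzian with an absolute constant, such that $Fix(U)=F$, $I-U$ is demiclosed at $0$, and*
$$\|U^nx-p\|\le(1+\delta_n)\|x-p\|\qquad(x\in G,\ p\in F),\tag{3.15}$$
$$U^n(s,\sigma e_0)=\big((1+\delta_n)\phi^n(s),\sigma e_n\big)\qquad(s\ge0,\ \sigma\ge\delta_ns).\tag{3.16}$$

*Proof.* Let $S$ be the shift $Se_j=e_{j+1}$, and set
$$\chi(s,\zeta)=\sup_{j\ge1}\min\{\delta_js^+,|\langle\zeta,e_j\rangle|\},\quad h(s,\zeta)=(s+\chi(s,\zeta),\zeta),\quad V(s,\zeta)=(\phi(s),S\zeta).$$
The function $\chi$ is nondecreasing in $s$ and $1$-Lipschitzian in each variable. Hence $h$ is a bi-Lipschitz bijection with absolute constants. As $V$ is nonexpansive, $U=hVh^{-1}$ is uniformly Lipschitzian, and $Fix(U)=h(F)=F$. Formula (3.16) follows from $U^n=hV^nh^{-1}$.

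Let $x=(s',\zeta)=h(s,\zeta)$. The second component of $U^nx$ is $S^n\zeta$, which is orthogonal to $e_0,\dots,e_{n-1}$. If $s'\le0$, the first component is $s'$. If $s'>0$, then $0<s\le s'$, and the first component lies in $[0,(1+\delta_n)s']$. This proves (3.15).

Finally, suppose that $x_i=h(s_i,\zeta_i)\rightharpoonup(s',\zeta)$ and $x_i-Ux_i\to0$. Since $h^{-1}$ is Lipschitzian, $\{s_i\}$ is bounded, $s_i-\phi(s_i)\to0$ and $\zeta_i-S\zeta_i\to0$. Thus $s_i^+\to0$ and $\zeta=S\zeta$. It follows that $s'\le0$ and $\zeta=0$. $\square$

**Lemma 3.4.** *Put $C_0=2+8\Lambda$. Let $x_n=(\xi_n,\zeta_n)$ be finitely or countably many distinct points of $G$ with $\xi_n>0$. Let $y_n=((1-\eta_n)\xi_n,\zeta_n')$, where*
$$0<\eta_n\le\frac1{2\Lambda},\qquad C_0\max\{\|\zeta_n\|^2,\|\zeta_n'\|^2\}\le\eta_n\xi_n^2.\tag{3.17}$$
*Define $Tx_n=x_n-\frac2{1-\mu}(x_n-y_n)$, and $Tx=x-\frac2{1-\beta}(x-P_Fx)$ at all other points. Then $T$ is $\beta$-demimetric and $Fix(T)=F$. With $A=I$, the first line of (3.2) sends $x_n$ to $y_n$.*

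*Proof.* Since $x_n\neq y_n$ and $x_n\notin F$, we have $Fix(T)=F$. For $p\in F$,
$$\langle x_n-p,x_n-y_n\rangle\ge\Big(1-\frac1{C_0}\Big)\eta_n\xi_n^2=\Big(\frac12+\frac{4\Lambda}{C_0}\Big)\eta_n\xi_n^2\ge\Lambda\|x_n-y_n\|^2.$$
This is (2.2) at $x_n$. At other points, (2.2) follows from $\langle x-p,x-P_Fx\rangle\ge\|x-P_Fx\|^2$. When $A=I$, the first line of (3.2) is $x\mapsto x-\frac{1-\mu}2(x-Tx)$. $\square$

**Theorem 3.3.** *Let $\{\kappa_n\}$ be nonincreasing with limit $1$, and let $\{\alpha_n\}\subset(0,1)$. Scheme (3.2) converges strongly to $x^*$ for every admissible problem with sequence $\{\kappa_n\}$ and every $x_1$ if and only if (a) and (c) hold.*

*If (a) holds and (c) fails, the iterates are unbounded for some such problem in which $H=E$ is separable, $A=I$, and $U$ is uniformly Lipschitzian.*

*Proof.* Sufficiency is Theorem 3.1.

The necessity of (a) follows as in Halpern [11]. Take $H=E=\mathbb R$ and $A=T=I$. For $U=I$, $f\equiv0$ and $x_1=1$, convergence to $x^*=0$ forces $\sum\alpha_n=\infty$. For $U=0$ and $f\equiv1$, we have $x_{n+1}=(1-\tau)(\alpha_n+(1-\alpha_n)x_n)$, so convergence to $0$ forces $\alpha_n\to0$.

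Now assume that (a) holds and (c) fails. Then $\kappa_n>1$ for all $n$. For a small $\delta\in(0,1)$, put $\delta_n=\min\{\kappa_n-1,\delta\}$, $\delta_0=\delta_1$, and
$$g_n=\tau\big((1-\lambda)\delta_n+\lambda\delta_{n+1}\big),\quad B=\max\Big\{\frac1{1-\tau},\frac1{1-\sup_n\alpha_n}\Big\},\quad\eta_n=C_0B^2\delta_{n-1}^2.$$
Choose $\delta$ so small that $\eta_n\le\min\{1/(2\Lambda),g_{n-1}/2\}$ for all $n\ge1$. For $0<d\le1$, define $\xi_1=1+g_0$ and
$$\begin{aligned}\omega_n&=\alpha_n(\nu\xi_n+1-\nu)+(1-\alpha_n)(1-\eta_n)\xi_n,\\ \xi_{n+1}&=\big[1-\tau+\tau(1-\lambda)(1+\delta_n)d^n+\tau\lambda(1+\delta_{n+1})d^{n+1}\big]\omega_n.\end{aligned}\tag{3.18}$$

*Step 1: for $d=1$, the sequence $\{\xi_n\}$ is unbounded.* Here $\xi_{n+1}=(1+g_n)\omega_n$. Since $(1+g_{n-1})(1-\eta_n)\ge1$, induction gives $\xi_n\ge1+g_{n-1}>1$.

Suppose that $\xi_n\le R$ for all $n$, and put $q=1-1/R$. Then $\omega_n\ge(1-qa_n-\eta_n)\xi_n$. Fix $\epsilon>0$. Since $\eta_j=o(g_{j-1})$, for large $j$ we have
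$$\log(\xi_{j+1}/\xi_j)\ge(1-\epsilon)g_j-(1+\epsilon)qa_j-\epsilon g_{j-1}.$$
For large $m$ and all $n\ge m$, summation gives
$$(1-2\epsilon)\sum_{j=m}^ng_j\le(1+\epsilon)q\sum_{j=m}^na_j+\log R+\epsilon.$$
Taking $\epsilon$ small shows that $g_n\prec a_n$. This is equivalent to (c), a contradiction.

*Step 2: one block.* Fix $k\ge1$. By Step 1 and continuity in $d$, there are $N_k$ and $d<1$ such that $\xi_{N_k}>4^k$ and $\xi_n>1$ for $n\le N_k$. Let $U_k$ be given by Lemma 3.3 with $\phi(s)=\min\{s,ds\}$. Put
$$\zeta_1=0,\qquad\zeta_n'=\frac{\delta_n\omega_n}{1-\alpha_n}e_0,\qquad\zeta_{n+1}=\delta_n\omega_n\big((1-\tau)e_0+\tau(1-\lambda)e_n+\tau\lambda e_{n+1}\big).$$
For $n\le N_k$ we have $\omega_n\le\xi_n$ and $\omega_n\le\xi_{n+1}/(1-\tau)$. Thus $\|\zeta_n\|,\|\zeta_n'\|\le B\delta_{n-1}\xi_n$, and (3.17) holds.

Apply Lemma 3.4 to
$$x_n^k=2^{-k}(\xi_n,\zeta_n),\qquad y_n^k=2^{-k}((1-\eta_n)\xi_n,\zeta_n')\qquad(n\le N_k).$$
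The points $x_n^k$ are distinct because the $\zeta_n$ have distinct supports. Call the resulting mapping $T_k$. Then $I-T_k$ is a positive multiple of $I-P_F$ except at finitely many points, where it is nonzero. Hence it is demiclosed at $0$.

Let $f_k(s,\zeta)=(\nu s+(1-\nu)2^{-k},0)$. By (3.16) and (3.18), the scheme for $U_k,T_k,f_k$ started at $x_1^k$ produces $w_n=2^{-k}(\omega_n,\delta_n\omega_ne_0)$ and the iterates $x_n^k$ for $n\le N_k$. In particular, $\|x_{N_k}^k\|>2^k$.

*Step 3: the direct sum.* On the Hilbert sum of countably many copies of $G$, take $U=\bigoplus U_k$, $T=\bigoplus T_k$, $f=\bigoplus f_k$, $A=I$ and $x_1=(x_1^k)_k$. These are well defined because $\|U_kx\|\le2\|x\|$, $\|x-T_kx\|\le\frac2{1-\beta}\|x\|$ and $\sum4^{-k}<\infty$.

The defining inequalities, the Lipschitz bounds and demiclosedness pass to the direct sum, so the problem is admissible. The scheme acts separately on each block. Hence $\|x_{N_k}\|>2^k$ for every $k$. $\square$

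**Example 3.1.** For every $\theta\in(0,1)$ and $c_0>0$, Theorem 3.2 becomes false if the first condition in (3.11) is replaced by $\kappa_n-1=c_0\alpha_n^\rho$.

Take $\lambda=0$, $H=E=G$, $A=I$, and
$$\alpha_n=\frac1{n+n_0},\qquad\delta_n=c_0\alpha_n^\rho,\qquad\ell_n=\alpha_n^{1-\rho},\qquad\sigma_n=\ell_n\sqrt{\frac{\tau\delta_n}{4C_0}}.$$
The terms $o(\cdot)$ below refer to $n+n_0\to\infty$. For large $n_0$, we have $\delta_n\le1$ and $\sigma_n\ge\delta_n\ell_n$ for all $n$.

Let $U$ be given by Lemma 3.3 with $\phi(s)=s-\int_0^{s^+}e^{-1/t}dt$. Then
$$0\le\ell_n-\phi^n(\ell_n)\le n\ell_ne^{-1/\ell_n}=o(\delta_n\ell_n).$$
Let $f$ be the constant mapping with value $x^*=(-\tau c_0/2,0)\in F$. Define $x_1=((1+\tau\delta_1)\ell_1,0)$ and
$$w_n=(\ell_n,\sigma_ne_0),\qquad y_n=\frac{w_n-\alpha_nx^*}{1-\alpha_n},\qquad x_{n+1}=(1-\tau)w_n+\tau U^nw_n.$$
By (3.16), the first components of $x_n$ and $y_n$ are, respectively,
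$$\ell_n\big(1+\tau\delta_n+o(\delta_n)\big)\qquad\text{and}\qquad\ell_n\big(1+\tfrac\tau2\delta_n+o(\delta_n)\big).$$
Their second components have norm at most $(1+o(1))\sigma_n$. Thus, for large $n_0$, condition (3.17) holds for every $n$, with $\eta_n=(\tau/2+o(1))\delta_n$. Let $T$ be given by Lemma 3.4. Then $\Gamma=F$ and $\{x_n\}$ is the sequence generated by (3.2).

For $n\ge2$, the $e_{n-1}$-coordinate gives $\|x_n-y_n\|\ge\tau\sigma_{n-1}$. Moreover, $\sigma_n$ is a constant multiple of $\ell_n^{1/\theta}$, and $\operatorname{dist}(x_n,F)=O(\ell_n)$. Hence (3.10) holds on $\{x_n\}$. At all other points, $\|x-Tx\|$ is a fixed positive multiple of $\operatorname{dist}(x,F)$.

So (3.10) holds on bounded sets using the residual of $T$ alone. This also shows that $I-T$ is demiclosed at $0$. All the other hypotheses of Theorem 3.2 hold, but $x_n\to0\ne x^*$.

**Comparison with arbitrary methods.** In applications, $\{\kappa_n\}$ may only be known to belong to some family $\mathcal K$. We say that $\mathcal K$ has a *common rate* if there is a positive null sequence $\{R_n\}$ such that $\kappa_n-1=O(R_n)$ for each member of $\mathcal K$. The implied constant may depend on the member.

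We call $\mathcal K\subset\mathbb R^{\mathbb N}$ *analytic* if it is a continuous image of a complete separable metric space. Every Borel set is analytic [18].

An *evaluation method* knows everything about the problem except $U$ and $\{\kappa_n\}$. At step $i$, it chooses a query point $q_i\in H$ and an estimate $\hat x_i\in H$. Both are measurable functions of a random seed and of $Uq_1,\dots,Uq_{i-1}$. The method *solves* the problem if there is a $\Gamma$-valued random variable $\hat x$ such that $\langle\hat x_i-\hat x,v\rangle\to0$ in probability for every $v\in H$.

**Theorem 3.4.** *Let $\mathcal K$ be an analytic family of nonincreasing sequences with limit $1$. The following are equivalent.*

(i) *$\mathcal K$ has a common rate.*

(ii) *For one sequence $\{\alpha_n\}$, scheme (3.2) converges strongly to $x^*$ for every admissible problem with a sequence in $\mathcal K$.*

(iii) *Some evaluation method solves every admissible problem in separable Hilbert spaces in which $U$ is asymptotically nonexpansive with a sequence in $\mathcal K$.*

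*Proof.* For (i)$\Rightarrow$(ii), apply Corollary 3.1 with $\alpha_n=\min\{1/2,\sqrt{R_n}+1/n\}$. For (ii)$\Rightarrow$(iii), use the latest available iterate as the estimate. We now assume that (iii) holds and (i) fails, and derive a contradiction.

*Step 1: a family of problems.* Let $u_1,u_2,\dots$ be the standard basis of $\ell_2$, and define the operator $D$ by $Du_l=4^{-l}u_l$. Take
$$H=\ell_2\oplus\ell_2\oplus\ell_2,\quad E=\ell_2,\quad A(\xi,\zeta,\omega)=\zeta-D\omega,\quad T=\Big(1-\frac2{1-\beta}\Big)I,\quad f\equiv0.$$
By a *datum* $(c,g)$ we mean a positive, strictly decreasing, square-summable sequence $\{c_j\}$, together with vectors $g_j\in\ell_2$ such that, for some member of $\mathcal K$,
$$\sum_{j\ge n}\|g_j\|^2\le\kappa_n^2-1\qquad(n\ge1).\tag{3.19}$$
Given a datum and distinct standard basis vectors $e_1,e_2,\dots$, put $\varphi_j(\xi)=(\langle\xi,e_j\rangle-c_j+c_{j+1})^+$ and
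$$V\xi=c_1e_1+\sum_j\varphi_j(\xi)e_{j+1},\qquad W\xi=\sum_j\varphi_j(\xi)g_j,\qquad U(\xi,\zeta,\omega)=(V\xi,W\xi,\omega).\tag{3.20}$$
The mapping $V$ is nonexpansive, and $\langle V^{n-1}\xi,e_j\rangle=c_j$ for $j<n$. Since $U^n(\xi,\zeta,\omega)=(V^n\xi,WV^{n-1}\xi,\omega)$, the Cauchy–Schwarz inequality and (3.19) show that $U^n$ is $\kappa_n$-Lipschitzian. As in Corollary 3.3, $I-U$ is demiclosed at $0$.

The only fixed point of $V$ is $\xi^*=\sum c_je_j$. Therefore
$$\Gamma=\{(\xi^*,s,\omega):D\omega=s\},\qquad\text{where }s=s(c,g)=\sum_jc_{j+1}g_j.$$
Let $\bar v=(0,0,\sum_l2^{-l}u_l)$. If $s=2^{-l}u_l$ for some $l$, then $\Gamma=\{x^*\}$ with $\langle x^*,\bar v\rangle=1$. If $s=0$, then $\Gamma=\{x^*\}$ with $\langle x^*,\bar v\rangle=0$.

*Step 2: hiding the tail of a datum.* For each datum we choose the vectors $e_j$ recursively, together with an *ideal run* of the method. In this run, the $i$th query is answered by (3.20) with both sums restricted to $j\le i$. Thus the ideal $q_i$ and $\hat x_i$ are determined once $e_1,\dots,e_i$ have been chosen.

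Let $q_l'$ be the first component of the ideal $q_l$. Put $e_1=u_1$. Let $e_{i+1}$ be the first unused standard basis vector for which
$$\mathbb P\Big(\max_{l\le i}\langle q_l',e_{i+1}\rangle>c_{i+1}-c_{i+2}\Big)\le2^{-i-3}.$$
Such a vector exists because the coordinates of each $q_l'$ tend to $0$ for every seed.

Outside an event of probability at most $1/8$, we have $\varphi_j(q_l')=0$ for all $j>l$. There, by induction, the ideal run coincides with the actual run on $U$. Put
$$\pi_i(c,g)=\mathbb P\big(\langle\hat x_i,\bar v\rangle>1/2\text{ in the ideal run}\big).$$
This number depends only on $(c_j,g_j)_{j\le i+1}$. Since the method solves the problems of Step 1,
$$\liminf_i\pi_i\ge\tfrac78\ \text{ if }s=2^{-l}u_l,\qquad\limsup_i\pi_i\le\tfrac18\ \text{ if }s=0.\tag{3.21}$$

*Step 3: using the absence of a common rate.* A countable union of families with common rates $\{R_n^{(k)}\}$ has the common rate $\sum_k2^{-k}R_n^{(k)}/\sup_mR_m^{(k)}$.

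Write $\mathcal K=\Phi(X)$, with $X$ complete and separable and $\Phi$ continuous. Remove from $X$ all open sets whose images have a common rate. Countably many of them cover their union. Hence the remaining closed set $Y$ is nonempty, and no nonempty relatively open $O\subset Y$ has an image with a common rate.

By monotonicity of the sequences, each such $O$ admits $\epsilon>0$ with the following property:
$$\text{for every }N,\text{ some member of }\Phi(O)\text{ satisfies }\kappa_N^2-1>\epsilon.\tag{3.22}$$

*Step 4: a datum contradicting (3.21).* We construct nested nonempty relatively open sets $O_k\subset Y$, nonincreasing numbers $\epsilon_k$ satisfying (3.22) for $O_k$, and data $(c^k,g^k)$. We require that $g_j^k=0$ for $j>N_{k-1}$, and that $v_k=s(c^k,g^k)$ satisfy $\|v_k\|^2\le8^{-k-1}\epsilon_k$. For $k\ge1$, the vector $v_k$ will have the form $2^{-l}u_l$.

Start with $O_0=Y$, $N_{-1}=0$, $c_j^0=2^{-j}$, $g^0=0$ and $i_0=1$. For $k\ge1$, use (3.21) to choose $i_k>N_{k-1}$ with $\pi_{i_k}(c^k,g^k)>1/2$.

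Put $m=i_k+1$. Choose an integer $\ell$ so large that $\sigma=2^{-k}/\sqrt\ell<c_m^k/2$, and let $N_k=m+\ell$. By (3.22) and continuity, there is a nonempty relatively open $O_{k+1}$, of diameter at most $2^{-k}$ and with closure in $O_k$, on whose image $\kappa_{N_k}^2-1>\epsilon_k$. Choose $\epsilon_{k+1}\le\epsilon_k$, and then $v_{k+1}$, as required above.

To form $(c^{k+1},g^{k+1})$, keep all terms with $j\le m$. Choose $c_{m+1}>\dots>c_{N_k+1}$ in $[\sigma,2\sigma]$, and halve $c_j$ at each later index. Set
$$g_j=\frac{v_{k+1}-v_k}{\ell c_{j+1}}\quad(m<j\le N_k),\qquad g_j=0\quad(j>N_k).$$
Then $s(c^{k+1},g^{k+1})=v_{k+1}$, and
$$\sum_j(c_j^{k+1})^2\le\sum_j(c_j^k)^2+12\cdot4^{-k},\qquad\sum_{j=m+1}^{N_k}\|g_j\|^2\le4^k\|v_{k+1}-v_k\|^2\le2^{-k-1}\epsilon_k.$$
If $0\le r\le k$ and $N_{r-1}<n\le N_r$, every member of $\Phi(O_{k+1})$ satisfies
$$\sum_{j\ge n}\|g_j\|^2\le\sum_{t=r}^k2^{-t-1}\epsilon_t\le\epsilon_r<\kappa_{N_r}^2-1\le\kappa_n^2-1.$$
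Thus (3.19) holds, which completes the induction.

Each term of the data eventually stabilizes; call the limit $(c,g)$. The sequence $c$ is positive, strictly decreasing and square-summable. By completeness, $\bigcap O_k$ contains a point, and (3.19) holds for its image. Hence $(c,g)$ is a datum, and $s(c,g)=\lim v_k=0$.

However, its first $i_k+1$ terms agree with those of $(c^k,g^k)$. So $\pi_{i_k}(c,g)>1/2$ for every $k\ge1$, contradicting (3.21). $\square$

**Remark 3.2.** The projection method of Dehghan [19] for asymptotically nonexpansive mappings does not use $\{\kappa_n\}$. Its sets are defined through all values of the mapping, so it is not an evaluation method.

## 4. Conclusion

For admissible problems with a given nonincreasing sequence $\{\kappa_n\}$, Halpern's conditions together with (1.4) characterize strong convergence of the regularized scheme. Averaging two consecutive powers of $U$ removes the continuity assumption. Under the additional hypotheses of Theorem 3.2, an error bound weakens the requirement on $\{\kappa_n\}$ by a sharp power. On classes defined by analytic families of nonincreasing sequences, no evaluation method converges on a class that the scheme cannot handle. This last statement concerns convergence only and does not compare speeds.

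## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994), 221-239.

[2] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587-600.

[3] A. Moudafi, A note on the split common fixed-point problem for quasi-nonexpansive operators, Nonlinear Anal. 74 (2011), 4083-4087.

[4] A. Taiwo, O.T. Mewomo, A. Gibali, Simple strong convergent method for solving split common fixed point problem, J. Nonlinear Var. Anal. 5 (2021), 777-793.

[5] J. Tang, S. Chang, L. Wang, X. Wang, On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces, J. Inequal. Appl. 2015 (2015), 305.

[6] Y. Wang, X. Wu, C. Pan, The iterative solutions of split common fixed point problem for asymptotically nonexpansive mappings in Banach spaces, Fixed Point Theory Appl. 2020 (2020), 18.

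[7] O.T. Mewomo, A. Taiwo, A regularized scheme for the split common fixed point problem of asymptotically demicontractive and demimetric mappings in Banach spaces, Appl. Set-Valued Anal. Optim. 6 (2024), 87-101.

[8] C.E. Chidume, Remarks on a recent paper titled: "On the split common fixed point problem for strict pseudocontractive and asymptotically nonexpansive mappings in Banach spaces", J. Inequal. Appl. 2021 (2021), 47.

[9] N. Shioji, W. Takahashi, A strong convergence theorem for asymptotically nonexpansive mappings in Banach spaces, Arch. Math. 72 (1999), 354-359.

[10] C. Pan, Y. Wang, Generalized viscosity implicit iterative process for asymptotically non-expansive mappings in Banach spaces, Mathematics 7 (2019), 379.

[11] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[12] A.B. Bakushinskii, Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion, USSR Comput. Math. Math. Phys. 24 (1984), 181-182.

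[13] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[14] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Adv. Neural Inf. Process. Syst. 29 (2016).

[15] A.S. Kechris, On a notion of smallness for subsets of the Baire space, Trans. Amer. Math. Soc. 229 (1977), 191-207.

[16] J.M. Borwein, G. Li, M.K. Tam, Convergence rate analysis for averaged fixed point iterations in common fixed point problems, SIAM J. Optim. 27 (2017), 1-33.

[17] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991), 407-413.

[18] A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

[19] H. Dehghan, Approximating fixed points of asymptotically nonexpansive mappings in Banach spaces by metric projections, arXiv:1111.7107.

[20] Y.J. Cho, H. Zhou, G. Guo, Weak and strong convergence theorems for three-step iterations with errors for asymptotically nonexpansive mappings, Comput. Math. Appl. 47 (2004), 707-717.
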